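\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Sharp Guarantees for Regularized Least Squares Training of Quadratic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a single least squares solve can train a regularized quadratic neural network with $n$ inputs.
Rodrigues, Yetman Van Egmond and Amiri Fard recently gave a closed-form lower bound on the optimal training cost, with no guarantee on its accuracy when the regularization coefficient is positive.
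We give a closed-form lower bound that is always within a factor $\sqrt{n+4}$ of the optimum, and closed-form weights whose cost is at most $(1+\sqrt{n+4})/2$ times the optimum.
No assumption is made on the data or on the quadratic activation.
Both factors are asymptotically optimal, including the leading constants: no least squares value can guarantee less than $\sqrt{n+2}$, and no rule that is linear in the labels can guarantee less than $(1+\lfloor\sqrt n\rfloor)/2$.
For a regressor matrix of full column rank, one eigenvalue thresholding step gives a factor that depends only on a condition number.
The proofs rest on an exact nuclear norm formula for the regularization term.
The formula also lowers the number of neurons needed for global optimality from $2(n+1)$ to $n+2$, which is best possible for $n\ge2$.
\end{abstract}

\section{Introduction}
Training a neural network is a nonconvex problem, and local methods usually do not tell how far their output is from a global optimum.
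Two-layer quadratic neural networks (QNNs) are an exception.
With unit-norm hidden weights and a $1$-norm penalty on the output weights, their training was shown in reference \cite{BP} to be equivalent to a semidefinite program.
The same reference shows that $2(n+1)$ neurons suffice to reach the optimum, where $n$ is the number of inputs.
QNNs have since been used in system identification and control \cite{RG}, where an explicit formula for the weights is more convenient than a numerical solver.

Without regularization such a formula is given by ordinary least squares.
This was shown by Rodrigues, under sign conditions on the activation, and extended to convolutional networks in reference \cite{YR}, which restates the result as its Lemma 2.
The closest work to ours is reference \cite{RYA}, which treats a regularization coefficient $\beta>0$.
Its main theorem uses regularized least squares to bound the optimal training cost from below, and to bound a nuclear norm relaxation of that cost from both sides.
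For $\beta>0$ it gives no upper bound on the training cost itself, and it does not say how far the lower bound or the computed weights can be from optimal.
Related work includes approximation ratios for convex relaxations of ReLU networks \cite{KP} and convergence rates for nuclear norm minimization by a sequence of reweighted least squares problems \cite{KMS}.
The question here is what one least squares solve can achieve.

The contributions of this paper are:
\begin{enumerate}
\item closed-form lower and upper bounds on the optimal training cost whose ratio is at most $\sqrt{n+4}$, and closed-form weights within a factor $(1+\sqrt{n+4})/2$ of optimal, for all data and all quadratic activations (Theorem \ref{main});
\item matching impossibility results, $\sqrt{n+2}$ and $(1+\lfloor\sqrt n\rfloor)/2$, which hold even if the least squares problem is tailored to the inputs (Theorems \ref{valuelimit} and \ref{weightlimit}). The corresponding worst-case factors for \cite{RYA} are at least $\sqrt{4n+1}$ and $\sqrt n+1/2$;
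\item for regressors of full column rank, a thresholded least squares solution with a dimension-free guarantee, and bounds whose gap is of second order in $\beta$ (Theorem \ref{fullrank});
\item an exact nuclear norm form of the training problem, and the sharp width $n+2$ (Theorems \ref{exact} and \ref{reformulation}, Remark \ref{width}).
\end{enumerate}
Several classical tools are used, and each is credited where it appears.

Section \ref{qnn} states the training problem and the earlier bound.
Section \ref{bounds} computes and bounds the regularization term.
Least squares training is treated in section \ref{ls}.
Section \ref{examples} gives identification problems on which the guarantees are asymptotically attained, and section \ref{conclusions} concludes.

\section{Quadratic Neural Networks (QNNs)}\label{qnn}
We write $\Sym^n$ for the real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\Tr(AB)$.
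The Euclidean, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.
As in \cite{RYA}, the network has one output.
Fix an activation $\sigma(s)=as^2+bs+c$ with $a\ne0$, inputs $x_1,\ldots,x_N\in\RE^n$, and $\beta\ge0$.
For labels $y\in\RE^N$ the optimal training cost is
\begin{equation}\label{training}
\begin{split}
p^*(y)=\inf_{m,\,w_j,\,\alpha_j}\;&\|y-\hat y\|_2+\beta\sum_{j=1}^m|\alpha_j|\\
\text{s.t.}\;&\hat y_i=\sum_{j=1}^m\alpha_j\sigma(x_i^Tw_j),\qquad \|w_j\|_2=1 .
\end{split}
\end{equation}
By \cite{BP}, this is the value of the semidefinite program that is bounded in \cite{RYA}.

For a unit vector $w$ put $\theta_w=(ww^T,w)$.
We say that a network \emph{realizes} $\theta=(Z,z)\in\Sym^n\times\RE^n$ if $\theta=\sum_j\alpha_j\theta_{w_j}$.
In that case $\sum_j\alpha_j=\Tr Z$, and so
\begin{equation}\label{regressor}
\hat y=H\theta,\qquad (H\theta)_i=a\,x_i^TZx_i+b\,z^Tx_i+c\Tr Z .
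\end{equation}
Following \cite{RYA}, we call $\theta$ the weights and identify it with the vector of length $d=n(n+3)/2$ that lists the entries $Z_{ii}$, then the numbers $2Z_{ij}$ for $i<j$, and then $z$.
Thus $H$ is an $N\times d$ regressor matrix.
The smallest penalty at which $\theta$ can be realized is
\begin{equation}\label{omega}
\Omega(\theta)=\inf\Big\{\sum_j|\alpha_j|:\ \theta=\sum_j\alpha_j\theta_{w_j},\ \|w_j\|_2=1\Big\},
\end{equation}
an atomic norm in the sense of \cite{CRPW}.
Therefore
\begin{equation}\label{cost}
p^*(y)=\inf_\theta F_y(\theta),\qquad F_y(\theta)=\|y-H\theta\|_2+\beta\,\Omega(\theta).
\end{equation}
The following is the part of the main theorem of \cite{RYA} that concerns (\ref{training}). It is quoted only for comparison.

\begin{lemma}[\cite{RYA}]
If $a>0$, $c>0$ and $b^2\ge4ac$, then $\bar l_b\le p^*(y)$, where $\bar l_b\ge0$ is given by
\begin{equation}\label{old}
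\bar l_b^{\,2}=\min_\theta\ \|y-H\theta\|_2^2+\frac{\beta^2}{4}\left(\|Z\|_F^2+\|z\|_2^2\right).
\end{equation}
\end{lemma}

\section{Exact Form and Bounds for the Training Cost Function}\label{bounds}
For $\theta=(Z,z)$ and $0\le t\le1$ define
\[
M(\theta)=\begin{bmatrix}Z&z\\z^T&\Tr Z\end{bmatrix},\quad
J=\begin{bmatrix}I_n&0\\0&-1\end{bmatrix},\quad
D_t=\begin{bmatrix}tI_n&0\\0&1-t\end{bmatrix},\quad
M_t(\theta)=D_t^{1/2}M(\theta)D_t^{1/2}.
\]
The map $M$ is a linear bijection onto the hyperplane of $\Sym^{n+1}$ orthogonal to $J$.
If $w$ is a unit vector and $\bar w=[w^T\ 1]^T$, then
\begin{equation}\label{atom}
M(\theta_w)=\bar w\bar w^T,\qquad \langle D_t,\bar w\bar w^T\rangle=1\quad\text{for all }t .
\end{equation}
The first lemma is the rank-one decomposition of Sturm and Zhang \cite{SZ}, which appears in \cite{BP} as the neural decomposition.
We include the short proof.

\begin{lemma}[\cite{SZ,BP}]\label{decomposition}
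Let $P\in\Sym^{n+1}$ satisfy $P\succeq0$ and $\langle J,P\rangle=0$, and let $r=\rank P$.
Then $P=\sum_{j=1}^r\alpha_j\bar w_j\bar w_j^T$ with $\alpha_j>0$ and $\|w_j\|_2=1$.
Moreover $\sum_j\alpha_j=\langle D_t,P\rangle$ for every $t$.
\end{lemma}
\begin{proof}
Write $P=VV^T$, where $V$ has $r$ independent columns.
The matrix $V^TJV$ has trace zero, so its quadratic form vanishes at some unit vector.
Its compression to the orthogonal complement of that vector again has trace zero.
By induction there is an orthogonal $Q$ such that $Q^TV^TJVQ$ has zero diagonal.
Each column $v$ of $VQ$ is nonzero and satisfies $v^TJv=0$, so it is a nonzero multiple of some $\bar w$ with $\|w\|_2=1$.
The last claim follows from (\ref{atom}).
\end{proof}

\begin{theorem}\label{exact}
For every $\theta=(Z,z)$,
\begin{equation}\label{formula}
\Omega(\theta)=\max_{0\le t\le1}\|M_t(\theta)\|_*
=\max_{0\le t\le1}\left\|\begin{bmatrix}tZ&\sqrt{t(1-t)}\,z\\ \sqrt{t(1-t)}\,z^T&(1-t)\Tr Z\end{bmatrix}\right\|_* ,
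\end{equation}
and the function being maximized is concave in $t$.
In particular $\Omega$ is a norm.
The infimum in (\ref{omega}) is attained by a network with at most $n+2$ neurons.
\end{theorem}
\begin{proof}
Let $g(t)=\|M_t(\theta)\|_*$, which is continuous on $[0,1]$.
By (\ref{atom}) we have $\|M_t(\theta_w)\|_*=1$.
The triangle inequality then gives $g(t)\le\Omega(\theta)$ for all $t$.
It remains to realize $\theta$ with at most $n+2$ neurons and with $\sum_j|\alpha_j|=g(t)$ for some $t$.

Let $A_t^+,A_t^-\succeq0$ be the positive and negative parts of $M_t(\theta)$.
They depend continuously on $t\in[0,1]$.
For $0<t<1$ put
\[
P_t^\pm=D_t^{-1/2}A_t^\pm D_t^{-1/2}\succeq0 .
\]
Then $M(\theta)=P_t^+-P_t^-$ and $g(t)=\langle D_t,P_t^++P_t^-\rangle$, and the ranks of $P_t^+$ and $P_t^-$ add up to at most $n+1$.
Since $\langle J,M(\theta)\rangle=0$, we can define the continuous function
\[
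h(t)=\langle J,P_t^+\rangle=\langle J,P_t^-\rangle,\qquad 0<t<1 .
\]
The triangle inequality and $D_s-D_t=(s-t)J$ give
\begin{equation}\label{support}
g(s)\le\langle D_s,P_t^++P_t^-\rangle=g(t)+2(s-t)h(t),\qquad 0\le s\le1 .
\end{equation}
Hence $g$ is concave. We distinguish two cases.

\emph{Case 1: $h(t)=0$ for some $t\in(0,1)$.}
Apply Lemma \ref{decomposition} to $P_t^+$ and to $P_t^-$, and subtract the two decompositions.
This realizes $\theta$ with at most $n+1$ neurons and $\sum_j|\alpha_j|=g(t)$.

\emph{Case 2: $h$ has no zero.}
If $h$ were negative, then $g$ would be strictly decreasing by (\ref{support}).
This is impossible because $g(0)=|\Tr Z|\le\|Z\|_*=g(1)$.
Thus $h>0$ on $(0,1)$.

Let $t\to1$.
Since $M_1(\theta)=\diag(Z,0)$, the leading $n\times n$ blocks of $P_t^\pm$ converge to the positive and negative parts $Z^\pm$ of $Z$.
The inequality $h(t)>0$ says that the last diagonal entry of $P_t^\pm$ is smaller than the trace of its leading block.
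The positive semidefinite matrices $P_t^\pm$ therefore stay bounded.
Along a subsequence they converge to matrices $P^\pm\succeq0$ with leading blocks $Z^\pm$ and
\[
P^+-P^-=M(\theta),\qquad \langle J,P^+\rangle=\langle J,P^-\rangle=\eta\ge0 .
\]
Add $\eta$ to the last diagonal entry of both matrices.
They remain positive semidefinite, keep their difference, and become orthogonal to $J$.
The rank of each is at most one more than the rank of its leading block, because it is the Gram matrix of one additional vector.
Lemma \ref{decomposition} now realizes $\theta$ with at most $\rank Z+2$ neurons and $\sum_j|\alpha_j|=\Tr Z^++\Tr Z^-=g(1)$.
\end{proof}

\begin{theorem}\label{reformulation}
For every $\beta\ge0$, problem (\ref{training}) has an optimal network with at most $n+2$ neurons, and
\begin{equation}\label{minimax}
p^*(y)=\max_{0\le t\le1}\ \inf_\theta\ \big\{\|y-H\theta\|_2+\beta\|M_t(\theta)\|_*\big\}.
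\end{equation}
\end{theorem}
\begin{proof}
The function $F_y$ has a minimizer, since it is coercive for $\beta>0$ and is a least squares objective for $\beta=0$.
Theorem \ref{exact} turns this minimizer into an optimal network.
The expression in braces is continuous, convex in $\theta$ and concave in $t$, and $[0,1]$ is compact.
Under these conditions Sion's minimax theorem \cite{Sion} allows $\inf_\theta$ and $\max_t$ to be exchanged.
Thus (\ref{minimax}) follows from (\ref{cost}) and (\ref{formula}).
\end{proof}

\begin{remark}
The nuclear norm relaxation that is bounded from both sides in \cite{RYA} is the endpoint $t=1$ of (\ref{minimax}).
This endpoint does not control $p^*(y)$ within any factor.
For $\beta>0$ and labels $y=H(0,z)\ne0$, the relaxation and its upper bound in \cite{RYA} are both zero, while $p^*(y)>0$.
\end{remark}

The next lemma compares $\Omega$ with the quadratic form
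\begin{equation}\label{R}
\theta^TR\theta=n\|Z\|_F^2+2\|z\|_2^2+(\Tr Z)^2,\qquad
R=\diag\Big(nI_n+\mathbf 1\mathbf 1^T,\ \frac n2I_{n(n-1)/2},\ 2I_n\Big),
\end{equation}
where $\mathbf 1\in\RE^n$ is the vector of ones.

\begin{lemma}\label{comparison}
For every $\theta=(Z,z)$,
\begin{gather}
\Omega(\theta)^2\le\|Z\|_*^2+2\|z\|_2^2+(\Tr Z)^2\le\theta^TR\theta\le(n+3)\,\Omega(\theta)^2,\label{ellipsoid}\\
\max\Big\{\|Z\|_*,\ \tfrac12\|M(\theta)\|_*\Big\}\le\Omega(\theta)\le\|M(\theta)\|_* .\label{nuclear}
\end{gather}
\end{lemma}
\begin{proof}
Splitting $M_t(\theta)$ into its two diagonal blocks and its off-diagonal part gives
\[
\|M_t(\theta)\|_*\le t\,\|Z\|_*+\sqrt{2t(1-t)}\cdot\sqrt2\,\|z\|_2+(1-t)\,|\Tr Z| .
\]
Since $t^2+2t(1-t)+(1-t)^2=1$, the Cauchy--Schwarz inequality and (\ref{formula}) yield the first inequality in (\ref{ellipsoid}).
The second is $\|Z\|_*^2\le n\|Z\|_F^2$.
For the third, note that $\theta_w^TR\theta_w=n+3$ for every unit vector $w$.
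Then apply the triangle inequality for the norm $\sqrt{\theta^TR\theta}$ to $\theta=\sum_j\alpha_j\theta_{w_j}$.

The lower bounds in (\ref{nuclear}) are the choices $t=1$ and $t=1/2$ in (\ref{formula}).
The upper bound holds because $D_t^{1/2}$ has operator norm at most one.
\end{proof}

\section{Least Squares Training of QNNs}\label{ls}
We first settle the case $\beta=0$ and then turn to the main results.

\subsection{Training Without Regularization}
By Theorem \ref{exact}, every $\theta$ is realized by a network.
Hence, for $\beta=0$, every minimizer of $\|y-H\theta\|_2$ is globally optimal for (\ref{training}).
The conditions $a>0$, $c>0$, $b^2\ge4ac$ assumed in \cite{YR,RYA} are not needed.
When $H$ has full column rank we write
\begin{equation}\label{ols}
\theta_0=(H^TH)^{-1}H^Ty,\qquad r_0=\|y-H\theta_0\|_2,
\end{equation}
so that
\begin{equation}\label{pythagoras}
\|y-H\theta\|_2^2=r_0^2+\|H(\theta-\theta_0)\|_2^2 .
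\end{equation}

\subsection{Training With Regularization}
The main theorem makes no assumption on the data. In particular, $N$ may be smaller than $d$.

\begin{theorem}\label{main}
Let $\beta>0$, let $R$ be given by (\ref{R}), and define
\begin{gather}
\hat\theta=(\hat Z,\hat z)=\Big(H^TH+\frac{\beta^2}{n+3}R\Big)^{-1}H^Ty,\label{ridge}\\
L=\sqrt{y^T(y-H\hat\theta)},\qquad
U=\|y-H\hat\theta\|_2+\beta\sqrt{\|\hat Z\|_*^2+2\|\hat z\|_2^2+(\Tr\hat Z)^2}.\label{LU}
\end{gather}
Then $\hat\theta$ is realized by a network with at most $n+2$ neurons and training cost $F_y(\hat\theta)$, and
\begin{gather}
L\le p^*(y)\le F_y(\hat\theta)\le U\le\sqrt{n+4}\;L,\label{value}\\
F_y(\hat\theta)\le\frac{1+\sqrt{n+4}}2\;p^*(y).\label{weights}
\end{gather}
Moreover, a change $\delta y$ in the labels causes a change $\delta\theta$ in the weights that satisfies
\begin{equation}\label{sensitivity}
\|\delta y-H\delta\theta\|_2+\beta\,\Omega(\delta\theta)\le\frac{1+\sqrt{n+4}}2\;p^*(\delta y)\le\frac{1+\sqrt{n+4}}2\,\|\delta y\|_2 .
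\end{equation}
\end{theorem}
\begin{proof}
The network is provided by Theorem \ref{exact}.
On pairs $\xi=(r,\theta)\in\RE^N\times\RE^d$ consider the two norms
\[
\|\xi\|_C=\|r\|_2+\beta\,\Omega(\theta),\qquad
\|\xi\|_E=\Big(\|r\|_2^2+\frac{\beta^2}{n+3}\,\theta^TR\theta\Big)^{1/2}.
\]
By (\ref{ellipsoid}) and the Cauchy--Schwarz inequality with the vector $(1,\sqrt{n+3})$,
\begin{equation}\label{twonorms}
\|\xi\|_E\le\|\xi\|_C\le\|r\|_2+\beta\sqrt{\theta^TR\theta}\le\sqrt{n+4}\;\|\xi\|_E .
\end{equation}
Let $\mathcal A$ be the affine space $\{(r,\theta):r+H\theta=y\}$.
By (\ref{cost}), $p^*(y)$ is the minimum of $\|\cdot\|_C$ on $\mathcal A$.
Let $\xi^*$ be a minimizer.
The minimizer $\hat\xi=(\hat r,\hat\theta)$ of $\|\cdot\|_E$ on $\mathcal A$ is determined by the normal equations
\[
H^T\hat r=\frac{\beta^2}{n+3}R\hat\theta,\qquad \hat r=y-H\hat\theta,
\]
whose solution is (\ref{ridge}).
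These equations also give $\|\hat\xi\|_E^2=\hat r^T\hat r+\hat\theta^TH^T\hat r=y^T\hat r=L^2$.
Therefore
\[
L=\|\hat\xi\|_E\le\|\xi^*\|_E\le\|\xi^*\|_C=p^*(y)\le F_y(\hat\theta).
\]
By (\ref{ellipsoid}), the number $U$ lies between the second and third terms of (\ref{twonorms}) evaluated at $\hat\xi$.
This proves (\ref{value}).

For (\ref{weights}) we write an orthogonal projection as the average of the identity and a reflection, a device used by Sobczyk \cite{Sobczyk} to estimate projections in $\ell_p$ spaces.
In the inner product of $\|\cdot\|_E$, the vector $\hat\xi$ is orthogonal to $\xi^*-\hat\xi$.
Hence $\|2\hat\xi-\xi^*\|_E=\|\xi^*\|_E$, and (\ref{twonorms}) gives
\[
2\|\hat\xi\|_C\le\|\xi^*\|_C+\|2\hat\xi-\xi^*\|_C
\le\|\xi^*\|_C+\sqrt{n+4}\,\|\xi^*\|_E\le\big(1+\sqrt{n+4}\big)\,p^*(y).
\]
Finally, (\ref{ridge}) is linear in $y$.
Thus (\ref{sensitivity}) is (\ref{weights}) for the labels $\delta y$, combined with $p^*(\delta y)\le F_{\delta y}(0)=\|\delta y\|_2$.
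\end{proof}

\begin{remark}
As in \cite{RYA}, the closed form is for $\theta$, which determines the input-output map.
The individual neurons are recovered as in the proof of Theorem \ref{exact}, which involves a search over the scalar $t$.
The bounds $L$ and $U$ do not need this search.
\end{remark}

\begin{remark}
The bound $L$ is designed for the worst case and need not exceed $\bar l_b$ on every data set.
However, the form $\frac12(\|Z\|_F^2+\|z\|_2^2)$ equals one at every $\theta_w$, so it is at most $\Omega(\theta)^2$.
The coefficient $\beta^2/4$ in (\ref{old}) can therefore be raised to $\beta^2/2$, for every activation.
If $L'$ is the resulting lower bound, then $\max\{L,L'\}$ can replace $L$ in (\ref{value}) and is never smaller than $\bar l_b$.
\end{remark}

Section \ref{examples} shows that the growth of these factors with $n$ is unavoidable for linear rules.
We now show that one nonlinear step removes it when the regressor is well conditioned.
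Suppose that $H$ has full column rank.
Let $\mu>0$ and $\chi\ge1$ be the best constants such that
\begin{equation}\label{condition}
\mu\,\|M(\theta)\|_F\le\|H\theta\|_2\le\chi\mu\,\|M(\theta)\|_F\quad\text{for all }\theta .
\end{equation}
With $\theta_0$ and $r_0$ as in (\ref{ols}), take an orthonormal eigendecomposition $M(\theta_0)=\sum_i\lambda_iv_iv_i^T$.
Let $\tau$ be the largest solution $s\ge0$ of
\begin{equation}\label{threshold}
2\mu^2s=\beta\varphi(s),\qquad \varphi(s)=\Big(r_0^2+\mu^2\sum_i\min\{\lambda_i^2,s^2\}\Big)^{1/2}.
\end{equation}
It exists because $\varphi$ is continuous, nonnegative and bounded.
It is explicit once the $|\lambda_i|$ are sorted, because the squared equation is linear in $s^2$ between consecutive values.
Apply the soft thresholding of \cite{CCS}, and project the result onto the range of $M$:
\begin{equation}\label{thresholded}
K=\sum_i\sign(\lambda_i)\max\{|\lambda_i|-\tau,0\}\,v_iv_i^T,\qquad
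M(\tilde\theta)=K-\frac{\langle J,K\rangle}{n+1}\,J .
\end{equation}

\begin{theorem}\label{fullrank}
Let $H$ have full column rank and let $\beta>0$.
\begin{enumerate}
\item[(a)] With $\tilde L=\varphi(\tau)+\frac\beta2\|K\|_*$, we have
\begin{equation}\label{dimensionfree}
\tilde L\le p^*(y)\le F_y(\tilde\theta)\le\max\{4,\chi\}\,\tilde L .
\end{equation}
\item[(b)] If $\beta<\beta_0:=\mu/\sqrt n$, then
\begin{equation}\label{smallbeta}
r_0\sqrt{1-\beta^2/\beta_0^2}+\beta\,\Omega(\theta_0)\le p^*(y)\le r_0+\beta\,\Omega(\theta_0).
\end{equation}
If in addition $r_0=0$, then $\theta_0$ is the unique minimizer of $F_y$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $B=M(\theta_0)$ and define a convex function on $\Sym^{n+1}$ by
\[
f(Y)=\sqrt{r_0^2+\mu^2\|Y-B\|_F^2}+\frac\beta2\|Y\|_* .
\]
We have $f(K)=\tilde L$.
By (\ref{nuclear}), (\ref{pythagoras}) and (\ref{condition}), we also have $F_y(\theta)\ge f(M(\theta))$.
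The lower bound follows once we show that $K$ minimizes $f$.

If $\tau>0$, then $\varphi(\tau)>0$.
By (\ref{threshold}), the gradient of the first term of $f$ at $K$ is
\[
\frac{\mu^2(K-B)}{\varphi(\tau)}=-\frac\beta2S,\qquad S=\frac{B-K}{\tau}.
\]
The matrix $S$ has operator norm at most one and $\langle S,K\rangle=\|K\|_*$.
It is thus a subgradient of the nuclear norm at $K$, and $K$ is a minimizer.

If $\tau=0$, then $r_0=0$, $K=B$, and $2\mu^2s>\beta\varphi(s)$ for all $s>0$.
Taking $s$ small gives $2\mu>\beta\sqrt{\rank B}$.
Pairing $Y$ with $\sum_i\sign(\lambda_i)v_iv_i^T$, where $\sign(0)=0$, gives
\[
\|Y\|_*\ge\|B\|_*-\sqrt{\rank B}\;\|Y-B\|_F .
\]
Hence $f(Y)\ge f(B)$ in this case too.

For the upper bound, note that $M(\tilde\theta)$ is the orthogonal projection of $K$ onto a hyperplane containing $B$.
Thus $\|M(\tilde\theta)-B\|_F\le\|K-B\|_F$, and (\ref{pythagoras}) and (\ref{condition}) give $\|y-H\tilde\theta\|_2\le\chi\varphi(\tau)$.
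Since $\|J\|_*=n+1$ and $|\langle J,K\rangle|\le\|K\|_*$, inequality (\ref{nuclear}) gives $\Omega(\tilde\theta)\le2\|K\|_*$.
Therefore $F_y(\tilde\theta)\le\chi\varphi(\tau)+2\beta\|K\|_*\le\max\{4,\chi\}\tilde L$.

(b) The upper bound is $F_y(\theta_0)$.
For any $\theta$ put $\delta=\theta-\theta_0$, $q=\|H\delta\|_2$ and $\gamma=\beta/\beta_0<1$.
By (\ref{ellipsoid}) and (\ref{condition}),
\[
\Omega(\delta)^2\le\delta^TR\delta\le n\|M(\delta)\|_F^2\le q^2/\beta_0^2 .
\]
The triangle and Cauchy--Schwarz inequalities then yield
\[
F_y(\theta)\ge\sqrt{r_0^2+q^2}-\gamma q+\beta\,\Omega(\theta_0)\ge r_0\sqrt{1-\gamma^2}+\beta\,\Omega(\theta_0).
\]
If $r_0=0$, the middle expression equals $F_y(\theta_0)+(1-\gamma)q$, which proves uniqueness.
\end{proof}

\begin{remark}
The gap in (\ref{smallbeta}) is at most $r_0\beta^2/\beta_0^2$.
By comparison, if $r_0>0$, then inserting $\theta_0$ in (\ref{old}) gives $\bar l_b\le r_0+O(\beta^2)$ as $\beta\to0$.
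The earlier bound thus misses the whole first-order term $\beta\,\Omega(\theta_0)$.
\end{remark}

\begin{remark}\label{width}
The width $n+2$ cannot be reduced when $n\ge2$.
Take $H$ of full column rank, $0<\beta<\beta_0$, and $y=H(Z,0)$ with $Z=\diag(1,\ldots,1,-1)$.
By Theorem \ref{fullrank}(b) and (\ref{formula}), an optimal network realizes $(Z,0)$ with $\sum_j|\alpha_j|=n$.
Discard any neurons with $\alpha_j=0$.
From $n=\langle Z,Z\rangle=\sum_j\alpha_jw_j^TZw_j$ we get $Zw_j=\sign(\alpha_j)w_j$ for all $j$.
The neurons of each sign span the corresponding eigenspace, because $Z$ is invertible.
They are also linearly dependent, because the relation $\sum_j\alpha_jw_j=0$ splits along the two eigenspaces.
Hence there are at least $n+2$ neurons.
\end{remark}

\section{System Identification Examples}\label{examples}
All examples in this section are solved analytically.
The first subsection evaluates the earlier bound and the new ones in two simple settings.
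The other two show that the factors in Theorem \ref{main} are asymptotically the best possible.

\subsection{Constant and White Excitation}
Take $c>0$ and the single sample $x_1=0$, $y=1$, so that $H\theta=c\Tr Z$.
By (\ref{formula}) we have $\Omega(\theta)\ge|\Tr Z|$, with equality if $Z\succeq0$ and $z=0$.
Hence $p^*(y)=\min\{1,\beta/c\}$.
The minimizer of (\ref{old}) is $\theta=(sI_n/n,0)$, where $s$ minimizes $(1-cs)^2+\beta^2s^2/(4n)$.
For $\beta=c$ this gives
\[
p^*(y)/\bar l_b=\sqrt{4n+1}.
\]
For $\beta=2c\sqrt n$ it gives $s=1/(2c)$, and the weights of \cite{RYA} cost $(\sqrt n+\frac12)\,p^*(y)$.
Both ratios exceed the guarantees of Theorem \ref{main} for all $n\ge2$, by a factor that tends to two.

Now let the inputs be independent standard Gaussian vectors.
By the law of large numbers, almost surely and uniformly on bounded sets of $\theta$,
\[
\frac1N\|H\theta\|_2^2\ \longrightarrow\ 2a^2\|Z\|_F^2+b^2\|z\|_2^2+(a+c)^2(\Tr Z)^2\qquad(N\to\infty).
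\]
If $b\ne0$ and $a+c\neq0$, the limit of $\chi^2$ is thus at most the ratio of the largest to the smallest of $2a^2$, $b^2/2$ and $(a+c)^2$.
For the activation $a=0.0937$, $b=0.5$, $c=0.4688$ used in \cite{RYA}, this gives $\chi<4.25$ for all large $N$.
Theorem \ref{fullrank}(a) then guarantees the factor $4.25$ for all labels and all $\beta>0$, whatever the dimension $n$.

\subsection{Optimality of the Bounds}
Fix the inputs and $\beta$.
The optimal value of a regularized least squares problem is a nonnegative quadratic form in $y$, provided that its regressors and weighting matrices do not depend on $y$.
The next theorem covers every bound of this kind.

\begin{theorem}\label{valuelimit}
Let $n\ge1$, $b\ne0$, $\beta>0$ and $\varepsilon>0$.
There are inputs $x_1,\ldots,x_N$ with the following property.
If $P\succeq0$ and
\[
\sqrt{y^TPy}\le p^*(y)\le C\sqrt{y^TPy}\quad\text{for all }y\in\RE^N,
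\]
then $C\ge\sqrt{n+2}-\varepsilon$.
\end{theorem}
\begin{proof}
Since $a,b\ne0$, the polynomial in (\ref{regressor}) vanishes on all of $\RE^n$ only if $\theta=0$.
Some finite set of inputs therefore gives $H$ full column rank.
Repeating every input $j$ times multiplies $\beta_0$ by $\sqrt j$.
We may thus assume that $N>d$, $\beta<\beta_0$ and $\sqrt{1-\beta^2/\beta_0^2}\ge1-\varepsilon$.

Let $w_1,\ldots,w_{n+1}$ be the unit vertices of a regular simplex, so that $w_i^Tw_j=-1/n$ for $i\ne j$.
For $t=n/(n+1)$ the vectors $D_t^{1/2}\bar w_j$ are orthonormal.
By (\ref{omega}) and (\ref{formula}), it follows that $\Omega(\sum_js_j\theta_{w_j})=n+1$ for all signs $s_j=\pm1$.

Let $y^0$ be a unit vector orthogonal to the range of $H$, and put $y^j=H\theta_{w_j}/\beta$ for $1\le j\le n+1$.
Each of these $n+2$ vectors has $p^*(y^j)\le1$, and hence $(y^j)^TPy^j\le1$.
For $y=\sum_{j=0}^{n+1}s_jy^j$, the average of $y^TPy$ over all signs is therefore at most $n+2$.
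On the other hand, (\ref{smallbeta}) gives $p^*(y)\ge n+2-\varepsilon$ for every choice of signs.
Thus $n+2-\varepsilon\le C\sqrt{n+2}$, which implies the claim.
\end{proof}

\subsection{Optimality of the Weights and of Their Sensitivity}
Consider a system with a control $u\in\RE^k$, a state $v\in\RE^k$ and the measured output
\begin{equation}\label{system}
\frac ak\,(u^TQv)^2+c,
\end{equation}
where $Q$ is an unknown orthogonal matrix.
The network receives the $k^2$ products $u_iv_j$ as inputs.
Two neurons fit (\ref{system}) exactly, yet we show that every linear rule is far from optimal for some $Q$.
The proof uses Rudin's averaging of projections over a compact group \cite{Rudin}, and the standard example showing that transposing the blocks of a matrix can multiply its norm by $k$ \cite{Tomiyama}.
The passage from nonlinear to linear maps in part (b) follows an idea of Lindenstrauss \cite{Lindenstrauss}.

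\begin{theorem}\label{weightlimit}
Let $n\ge1$, $\beta>0$ and $k=\lfloor\sqrt n\rfloor$.
For every quadratic activation there are inputs $x_1,\ldots,x_N$ for which the following statements hold.
\begin{enumerate}
\item[(a)] If a matrix $G$ satisfies $F_y(Gy)\le C\,p^*(y)$ for all $y$, then $C\ge(k+1)/2$.
\item[(b)] If an arbitrary map $\vartheta:\RE^N\to\RE^d$ satisfies $F_{y-y'}(\vartheta(y)-\vartheta(y'))\le C\,p^*(y-y')$ for all $y,y'$, then $C\ge(k+1)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
View $Y\in\Sym^{k^2}$ as a $k\times k$ array of $k\times k$ blocks, and let $\Gamma Y$ be obtained by transposing every block.
The map $\Gamma$ is an involution of $\Sym^{k^2}$ that preserves the Frobenius norm.
Hence $\Pi=(I+\Gamma)/2$ is the orthogonal projection onto the space $\mathcal V$ of symmetric matrices with symmetric blocks.
This space is $\Sym^k\otimes\Sym^k$, and it is spanned by the matrices $uu^T\otimes vv^T$.
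Let $\iota Y$ denote the weights $(\diag(Y,0),0)$, and let $\pi\theta$ denote the leading $k^2\times k^2$ block of $Z$.
Then $\pi\iota Y=Y$, and $\|\pi\theta\|_*\le\Omega(\theta)$ by (\ref{nuclear}).

\emph{Step 1: the inputs.}
We use inputs $x=u\otimes v$, padded with $n-k^2$ zeros.
At such an input, the output for the weights $\iota Y$ is $\langle Y,\,a\,uu^T\otimes vv^T+cI\rangle$.
The second argument lies in $\mathcal V$, so
\begin{equation}\label{blind}
H\iota=H\iota\Pi .
\end{equation}
Choose finitely many of these inputs whose regressor rows span the rows of all of them.
If $H\theta=0$, then the polynomial in (\ref{regressor}) vanishes at every multiple of every such $x$.
Since $a\ne0$, this forces $x^TZx=0$ for all such $x$, that is, $\Pi\pi\theta=0$.
Consequently $\|\Pi\pi\theta\|_*$ is bounded by a constant times $\|H\theta\|_2$.
After repeating all inputs sufficiently often, we have
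\begin{equation}\label{excitation}
\beta\,\|\Pi\pi\theta\|_*\le\|H\theta\|_2\quad\text{for all }\theta .
\end{equation}

\emph{Step 2: the labels.}
Let $\psi=k^{-1/2}\sum_ie_i\otimes e_i$, where $e_1,\ldots,e_k$ is the standard basis, and let $\Phi=\psi\psi^T$.
For an orthogonal $k\times k$ matrix $Q$ put $\rho_QY=(Q\otimes I)Y(Q\otimes I)^T$.
The map $\rho_Q$ preserves the nuclear norm and commutes with $\Pi$.
The labels $y_Q=H\iota\rho_Q\Phi$ are the outputs (\ref{system}).
If $w$ is the vector $(Q\otimes I)\psi$ padded with zeros, then $\iota\rho_Q\Phi=(\theta_w+\theta_{-w})/2$.
Hence $p^*(y_Q)\le\beta$.

Let $G$ be as in (a), and define $T=\pi GH\iota$ and $T_Q=\rho_Q^{-1}T\rho_Q$.
Applying (\ref{excitation}) to $\iota\rho_Q\Phi-Gy_Q$ gives
\begin{align*}
C\ge\frac{F_{y_Q}(Gy_Q)}{\beta}&\ge\|\Pi\rho_Q\Phi-\Pi T\rho_Q\Phi\|_*+\|T\rho_Q\Phi\|_*\\
&=\|\Pi\Phi-\Pi T_Q\Phi\|_*+\|T_Q\Phi\|_* .
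\end{align*}

\emph{Step 3: averaging.}
Let $\bar T$ be the average of $T_Q$ with respect to the Haar probability measure on the orthogonal group.
By convexity,
\begin{equation}\label{averaged}
C\ge\|\Pi\Phi-\Pi\bar T\Phi\|_*+\|\bar T\Phi\|_* .
\end{equation}
The map $\bar T$ commutes with every $\rho_Q$, and $\bar T=\bar T\Pi$ by (\ref{blind}).

We claim that $\bar T\mathcal V\subseteq\mathcal V$.
Let $\Delta$ be diagonal and let $B\in\Sym^k$.
The matrix $\Delta\otimes B$ is fixed by $\rho_Q$ for every diagonal sign matrix $Q$, and so is its image under $\bar T$.
This image is therefore block diagonal.
Being symmetric, it lies in $\mathcal V$.
The claim follows because $\mathcal V$ is invariant under every $\rho_Q$ and is spanned by the matrices $\rho_Q(\Delta\otimes B)$.

In particular $\bar T\Phi=\bar T\Pi\Phi\in\mathcal V$, so that $\Pi\bar T\Phi=\bar T\Phi$.
The triangle inequality in (\ref{averaged}) now gives $C\ge\|\Pi\Phi\|_*$.

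\emph{Step 4: the constant.}
We have $\Gamma\Phi=S/k$, where $S(u\otimes v)=v\otimes u$.
The matrix $S$ is symmetric and orthogonal, and $S\psi=\psi$.
Hence $\Pi\Phi=(\Phi+S/k)/2$ has the eigenvalue $\frac12+\frac1{2k}$ on $\psi$, and $k^2-1$ further eigenvalues of modulus $\frac1{2k}$.
Thus $\|\Pi\Phi\|_*=(k+1)/2$, which proves (a).

For (b), the hypothesis implies $\beta\,\Omega(\vartheta(y)-\vartheta(y'))\le C\|y-y'\|_2$, so $\vartheta$ is Lipschitz.
By Rademacher's theorem it has a derivative $G$ at some point $y'$.
Put $y=y'+s\zeta$ with $\zeta\in\RE^N$ and $s>0$, divide the hypothesis by $s$, and let $s\to0$.
Since $F$ and $p^*$ are positively homogeneous, we obtain $F_\zeta(G\zeta)\le C\,p^*(\zeta)$ for all $\zeta$.
Now apply (a).
\end{proof}

\begin{remark}
The matrix $G$ may depend on the inputs and on $\beta$ in any way.
Even so, it cannot improve the worst-case factor in (\ref{weights}) by more than $(\sqrt{n+4}-\lfloor\sqrt n\rfloor)/2$.
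This difference is below $1$ for all $n$, and below $1/\sqrt n$ when $n$ is a square.
By part (b), the same holds for the first inequality in (\ref{sensitivity}) among all training rules, including the exact solution of the semidefinite program.
\end{remark}

\section{Conclusions}\label{conclusions}
The regularization term of a QNN is the maximum of a concave one-parameter family of nuclear norms.
This formula leads to a regularized least squares solution that locates the optimal training cost within a factor $\sqrt{n+4}$.
The same solution yields a network with at most $n+2$ neurons whose cost is within a factor $(1+\sqrt{n+4})/2$ of the optimum.
The examples show that the best possible factors for one least squares solve are $\sqrt n+O(n^{-1/2})$ and $\frac12\sqrt n+O(1)$, although their exact values for a given $n$ are not determined here.
When the regressor matrix is well conditioned, thresholding the least squares solution removes the dependence on the dimension.

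\end{document}
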